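\documentclass[letterpaper]{article}

\usepackage{times}
\usepackage[bottom=1.25in, top=1.25in, left=0.85in, right=0.85in]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\newcommand{\floor}[1]{\left\lfloor #1 \right\rfloor}
\newcommand{\ceil}[1]{\left\lceil #1 \right\rceil}
\newcommand{\balpha}{\boldsymbol{\alpha}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\amin}{\alpha_{\min}}
\newcommand{\amax}{\alpha_{\max}}
\DeclareMathOperator{\key}{key}

\title{On Underranking in Group-Fair Ranking: A Proof by Sorting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

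\begin{abstract}
When a ranked list is rearranged to give every group adequate representation, some individuals move down. Gorantla, Deshpande and Louis measure this cost by \emph{underranking}, the largest ratio of an item's new rank to its original rank. Their main theorem gives a ranking with nearly optimal underranking that is approximately fair in every $k$ consecutive ranks.

In this paper, we give a short proof of that theorem. We assign one number to each item and sort. The underranking bound is then a single count, and fairness follows because an interval of length $d$ contains between $d-1$ and $d+1$ integers. The argument proves a sharper statement, in which the underranking equals the known lower bound and the error in representation depends only on the number of groups. The same sort also proves the companion theorem on exact fairness in blocks.
\end{abstract}

\section{Introduction}

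Rankings decide which applicants are interviewed, which products are seen, and which articles are read. A list ordered by score alone may leave a whole group out of its leading positions. A common remedy is to re-rank the list under constraints on the representation of each group. A guarantee for such a procedure should also say how much any one item can lose.

\paragraph{Fairness in ranking.}
Gorantla, Deshpande and Louis \cite{GDL21} gave a guarantee of this kind. In their model, group $l$ must hold between a $\beta_l$ and an $\alpha_l$ fraction of any $k$ consecutive ranks, and an item of true rank $j$ should end at rank at most $\gamma j$. They prove a lower bound on $\gamma$ and give an algorithm that nearly attains it. The algorithm makes three passes. It spreads the items over a longer list with empty ranks, fills these ranks block by block under rounded constraints, and closes the gaps that remain. The analysis uses six lemmas \cite[Lemmas 3.4--3.9]{GDL21} to check that the rounded constraints are consistent, to follow the ranking through the passes, and to go from blocks to arbitrary consecutive ranks. We are not aware of another proof.

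\paragraph{Our contributions.}
We replace this construction by one sort. Reading the true ranking from the top, we let each item pay $\gamma$ units of credit to the groups, with at least one unit going to its own group. Each whole unit that a group collects buys the next output rank for its best remaining item.
\begin{itemize}[leftmargin=*]
\item We prove the main theorem of \cite{GDL21} with all its constants (Theorem~\ref{thm:one}). The proof is self-contained. It has no empty ranks, no blocks, and no rounding of the constraints, and it maintains no invariant.
\item We obtain it from a sharper statement (Theorem~\ref{thm:additive}). There the underranking is exactly the value in the lower bound, no slack is required between $\balpha$ and $\bbeta$, and fairness holds up to an additive error in consecutive ranks of every length, including prefixes.
\item We prove the block theorem of \cite{GDL21} (Theorem~\ref{thm:two}) with the same sort, after adjusting the payments.
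\end{itemize}

\paragraph{Related work.}
The closest work is \cite{GDL21}, to which the definitions, the lower bound, and the statements of Theorems~\ref{thm:one} and~\ref{thm:two} are due. Our proof of Theorem~\ref{thm:two} also keeps their idea of matching each block with a fixed number of consecutive items of the true ranking. Fairness constraints on prefixes were studied earlier in \cite{ZBC17,CSV18}. Under such constraints, Garc\'ia-Soriano and Bonchi \cite{GB21} optimize the position of the worst-off item on each instance, and Chakraborty, Das, Khan and Subramanian \cite{CDKS22} find a closest fair ranking in Kendall tau distance.

Sorting by accumulated credit is an old idea. With constant rates it is the Jefferson--D'Hondt method of apportionment \cite{BY82}, and it appears in fair ranking as the insertion step of the DetConstSort algorithm \cite{GAK19}. Fair queueing likewise orders packets by their finishing times in a fluid schedule \cite{DKS89,PG93}. Following prescribed shares with bounded error is the chairman assignment problem \cite{Tij80}; see \cite{AHMP09} for shares that vary with time. What we add is a choice of rates, driven by the true ranking, that controls underranking and group fairness together. No result from these papers is used in our proofs.

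\section{Preliminaries}

There are $N$ items, and we name them $1,\dots,N$ by their \emph{true ranks}, so that item $1$ is the best. A \emph{ranking} is a bijection from the items to the ranks $1,\dots,N$. The \emph{$h$th block of size $k$} consists of the ranks $(h-1)k+1,\dots,hk$. The items are partitioned into $\ell$ groups, and throughout the paper every group has at least $n\ge1$ items. Item $j$ belongs to group $g(j)$, and it is the $i(j)$th best item of that group. Inequalities between vectors are meant entrywise.

\begin{definition}[Group Fairness \cite{GDL21}]
A set of $k$ ranks is \emph{$(\balpha,\bbeta)$-fair} if, for each $l\in[\ell]$, the number of its items from group $l$ lies in $[\beta_l k,\alpha_l k]$. A ranking has \emph{$(\balpha,\bbeta,k)$ group fairness in the top $m$ ranks} if any $k$ consecutive ranks among $1,\dots,m$ are $(\balpha,\bbeta)$-fair.
\end{definition}

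\begin{definition}[Underranking \cite{GDL21}]
A ranking has \emph{$\gamma$ underranking} if it gives each item $j$ a rank of at most $\gamma j$.
\end{definition}

Let $\amin$ and $\amax$ be the least and greatest entries of $\balpha$, and let $l_*$ be a group with the least $\beta_l$. Define
\begin{equation}\label{eq:rho}
\rho=\rho(\balpha,\bbeta):=\min_{g\in[\ell]}\,\min\Big\{\alpha_g,\ 1-\sum_{l\ne g}\beta_l\Big\}
=\min\Big\{\amin,\ 1-\sum_{l\ne l_*}\beta_l\Big\}.
\end{equation}
We call $(\balpha,\bbeta)$ \emph{feasible} if $0\le\beta_l\le\alpha_l\le1$ for all $l$, $\sum_l\beta_l\le1\le\sum_l\alpha_l$, and $\rho>0$.

\section{Trade-off between Underranking and Group Fairness}

We first recall the lower bound \cite[Theorem 3.1]{GDL21}. A group that attains the minimum in \eqref{eq:rho} holds at most a $\rho$ fraction of any fair block. If a long run of items from this group opens the true ranking, then underranking below $1/\rho$ is impossible. Our first theorem attains the value $1/\rho$.

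\begin{theorem}[Additive trade-off]\label{thm:additive}
For feasible $(\balpha,\bbeta)$, one can compute in polynomial time a ranking such that
\begin{enumerate}
\item it has $1/\rho$ underranking, and
\item for every $k$ and $l$, any $k$ consecutive ranks in the top $\floor{n/\amax}-\ell$ ranks contain at least $\beta_l(k-\ell)-1$ and at most $\alpha_l(k+\ell)+1$ items from group $l$.
\end{enumerate}
\end{theorem}

The next two statements are Theorems 3.2 and 3.3 of \cite{GDL21}. In the first, the formula for $\epsilon$ presupposes $\beta_l<\alpha_l$, and $\epsilon$ may exceed $1$.

\begin{theorem}[Trade-off 1]\label{thm:one}
Let $k\in\mathbb Z^+$ and $0\le\beta_l<\alpha_l\le1$ for all $l$, with $\sum_l\beta_l<1<\sum_l\alpha_l$. Put
\[
\epsilon:=\frac2k\max\bigg\{1+\frac{\ell}{\sum_l\alpha_l-1},\ \ 1+\frac{\ell}{1-\sum_l\beta_l},\ \ \max_l\Big(1+\frac2{\alpha_l-\beta_l}\Big)\bigg\},
\qquad B:=\floor{\frac{\epsilon k}2}.
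\]
One can compute in polynomial time a ranking that has
\begin{enumerate}
\item $1/\rho_0$ underranking, where $\rho_0:=\min\big\{\amin-\frac1B,\ 1-\sum_{l\ne l_*}\beta_l-\frac{\ell-1}B\big\}$, and
\item $\big((1+\epsilon)\balpha,(1-\epsilon)\bbeta,k\big)$ group fairness in the top $\floor{n/\amax}-B$ ranks.
\end{enumerate}
\end{theorem}

\begin{theorem}[Trade-off 2]\label{thm:two}
Let $k\in\mathbb Z^+$ and $0<\beta_l\le\alpha_l\le1$ for all $l$, with $\sum_l\beta_l<1<\sum_l\alpha_l$. Suppose that all $\alpha_lk$ and $\beta_lk$ are integers. One can compute in polynomial time a ranking such that
\begin{enumerate}
\item it has $1/\rho$ underranking, and
\item each of its top $\floor{n/(\amax k)}$ blocks of size $k$ is $(\balpha,\bbeta)$-fair.
\end{enumerate}
\end{theorem}

All three theorems come from Algorithm~\ref{alg:sort}. A \emph{$\gamma$-payment} for item $j$ is a nonnegative vector $v\in\mathbb R^\ell$ with $\sum_l v_l=\gamma$ and $v_{g(j)}\ge1$.

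\begin{algorithm}[ht]
\KwIn{The true ranking, and a $\gamma$-payment $v^j$ for each item $j$.}
Set $F(j):=v^1+\dots+v^j$ for $j=0,\dots,N$, and extend $F$ to $[0,N]$ by linear interpolation\;
Set $\key(j):=\min\{t : F_{g(j)}(t)=i(j)\}$ for each item $j$\;
Output the items in nondecreasing order of their keys, breaking ties arbitrarily\;
\caption{Sort by key}\label{alg:sort}
\end{algorithm}

\paragraph{Overview of Algorithm~\ref{alg:sort} and proof outline.}
The number $F_l(t)$ is the credit of group $l$ at time $t$, and the key of its $i$th item is the time at which this credit reaches $i$. Every item pays for itself, so item $j$ is output by time $j$. Only $\gamma j$ units have been paid by then, which bounds its rank. For fairness, we choose payments that divide the credit among the groups in proportions between $\bbeta$ and $\balpha$. Consecutive ranks correspond to an interval of time, and the number of items that a group outputs in this interval is within $1$ of the credit that it receives.

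\subsection{Proof of Theorems \ref{thm:additive}, \ref{thm:one} and \ref{thm:two}}

Each $F_l$ is continuous and nondecreasing with $F_l(0)=0$, and $\sum_l F_l(t)=\gamma t$. The $i$th item of group $l$ therefore has key at most $t$ if and only if $i\le F_l(t)$. Hence
\begin{equation}\label{eq:count}
\text{at most $F_l(t)$ items of group $l$ have key at most $t$, and exactly $\floor{F_l(t)}$ do if $F_l(t)\le n$.}
\end{equation}

\begin{lemma}\label{lem:under}
For any $\gamma$-payments, all keys exist and the output of Algorithm~\ref{alg:sort} has $\gamma$ underranking.
\end{lemma}

\begin{proof}
Among the items $1,\dots,j$ there are $i(j)$ from group $g(j)$, and each pays at least $1$ to that group. So $F_{g(j)}(j)\ge i(j)$, and $\key(j)$ exists and is at most $j$. The rank of item $j$ is then at most the number of items with key at most $j$. By \eqref{eq:count}, this is at most $\sum_lF_l(j)=\gamma j$.
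\end{proof}

\begin{lemma}\label{lem:pay}
If $(\balpha,\bbeta)$ is feasible and $\gamma=1/\rho$, then every item has a $\gamma$-payment $v$ with $\gamma\bbeta\le v\le\gamma\balpha$.
\end{lemma}

\begin{proof}
Let the item belong to group $g$, and let $u$ be $\gamma\bbeta$ with its $g$th entry replaced by $\max\{1,\gamma\beta_g\}$. By \eqref{eq:rho}, we have $1\le\gamma\alpha_g$ and $1+\gamma\sum_{l\ne g}\beta_l\le\gamma$. Together with feasibility, these give $u\le\gamma\balpha$ and $\sum_lu_l\le\gamma\le\sum_l\gamma\alpha_l$. Take $v$ to be a point on the segment from $u$ to $\gamma\balpha$ whose entries sum to $\gamma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:additive}]
Run Algorithm~\ref{alg:sort} with the payments of Lemma~\ref{lem:pay}. Lemma~\ref{lem:under} gives the first claim.

The slope of $F_l$ always lies in $[\gamma\beta_l,\gamma\alpha_l]$. So at time $T:=n/(\gamma\amax)\le N$ we have $F_l(T)\le n$ for all $l$. By \eqref{eq:count}, more than $\gamma T-\ell=n/\amax-\ell$ items have key at most $T$, and these items occupy the top ranks.

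Take $k$ consecutive ranks among them, and let $s\le t\le T$ be their first and last keys. Let $x_l$ of these ranks go to group $l$, and put $d_l:=F_l(t)-F_l(s)$. If the $i$th item of group $l$ is in these ranks, then its key is in $[s,t]$, so $F_l(s)\le i\le F_l(t)$. Conversely, if $i$ is an integer with $F_l(s)<i<F_l(t)$, then $1\le i\le n$, and the $i$th item of group $l$ has its key strictly between $s$ and $t$, so it is in these ranks. An open or closed interval of length $d_l$ contains between $d_l-1$ and $d_l+1$ integers. Thus
\[
|x_l-d_l|\le1\ \text{ for all $l$},\qquad\text{and summing over $l$ gives}\qquad |k-\gamma(t-s)|\le\ell .
\]
The bounds on the slope now give $\beta_l(k-\ell)\le d_l\le\alpha_l(k+\ell)$, and the second claim follows.

Each payment is found by solving one linear equation, and the keys of a group are found in one scan of $F_l$, with one division each. The total is $O(N\ell+N\log N)$ arithmetic operations and comparisons. For rational parameters, all the numbers involved have polynomial bit length.
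\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
Put $\beta'_l:=\beta_l+1/B$. The choice of $\epsilon$ gives $B>\ell/(1-\sum_l\beta_l)\ge\ell$ and $B>2/(\alpha_l-\beta_l)$ for all $l$. Hence $\sum_l\beta'_l<1$ and $1/B\le\beta'_l<\alpha_l$. It follows that
\[
\rho(\balpha,\bbeta')=\min\Big\{\amin,\ 1-\sum_{l\ne l_*}\beta_l-\frac{\ell-1}B\Big\}\ge\rho_0>0 .
\]
Apply Theorem~\ref{thm:additive} to the feasible pair $(\balpha,\bbeta')$. The ranking has $1/\rho_0$ underranking, and since $B\ge\ell$, its fairness guarantee covers the top $\floor{n/\amax}-B$ ranks. We have $1\le\beta'_lB\le\alpha_lB$ and $\ell+B\le2B\le\epsilon k$. So the number $x_l$ of items from group $l$ in any $k$ consecutive ranks there satisfies
\[
(1-\epsilon)\beta'_lk\ \le\ \beta'_l(k-\ell-B)\ \le\ x_l\ \le\ \alpha_l(k+\ell+B)\ \le\ (1+\epsilon)\alpha_lk .
\]
This gives $x_l\ge(1-\epsilon)\beta_lk$ if $\epsilon\le1$, and that inequality is trivial if $\epsilon>1$.
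\end{proof}

For exact fairness in blocks, we arrange that every group has a whole number of credits at the end of each block.

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Here $b:=\rho k$ is a positive integer. Let $q:=\floor{n/(\amax k)}$, so that $qb\le n\le N$. Start with the payments of Lemma~\ref{lem:pay}, where $\gamma=k/b$, and cut the items $1,\dots,qb$ into $q$ batches of $b$ consecutive items.

Suppose that a batch has $c_l$ items from group $l$, and that its payments add up to the vector $y$. Then $\sum_ly_l=k$ and $\max\{c_l,\beta_lk\}\le y_l\le\alpha_lk$. Round each $y_l$ up or down to get an integer vector $z$ with $\sum_lz_l=k$; this is possible because $\sum_l\floor{y_l}\le k\le\sum_l\ceil{y_l}$. The bounds on $y_l$ are integers, so $z_l$ obeys them too. Replace the payment of each item $j$ in the batch by $e_{g(j)}+(z-c)/b$, where $e_g$ is the $g$th unit vector. This is again a $\gamma$-payment, and the payments of the batch now add up to $z$.

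Run Algorithm~\ref{alg:sort}, which takes polynomial time as before. Lemma~\ref{lem:under} gives the first claim. For $h\le q$, each $F_l(hb)$ is an integer and is at most $q\amax k\le n$. By \eqref{eq:count}, exactly $F_l(hb)$ items of group $l$ have key at most $hb$. These are $\gamma hb=hk$ items in all, so they fill the top $h$ blocks. The group counts in block $h$ are therefore $F(hb)-F((h-1)b)$. This is the vector $z$ of the $h$th batch, and $k\bbeta\le z\le k\balpha$.
\end{proof}

\section{An Illustration}

Take two groups, $X$ and $Y$, with $\balpha=(2/3,2/3)$ and $\bbeta=(1/3,1/3)$, so that $\gamma=1/\rho=3/2$. Lemma~\ref{lem:pay} gives the payment $(1,1/2)$ to items of $X$ and $(1/2,1)$ to items of $Y$. Table~\ref{tab:example} shows the algorithm on a true ranking that puts all of $X$ first. The output has the group pattern $XYX\;XYX\;YY$. Its two complete blocks of size $3$ are fair, and items $2$ and $4$ meet the underranking bound with equality.

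\begin{table}[ht]
\centering
\begin{tabular}{|l|cccccccc|}
\hline
Item $j$ & 1 & 2 & 3 & 4 & 5 & 6 & 7 & 8\\
Group & $X$ & $X$ & $X$ & $X$ & $Y$ & $Y$ & $Y$ & $Y$\\
\hline
$F_X(j)$ & 1 & 2 & 3 & 4 & 4.5 & 5 & 5.5 & 6\\
$F_Y(j)$ & 0.5 & 1 & 1.5 & 2 & 3 & 4 & 5 & 6\\
\hline
$\key(j)$ & 1 & 2 & 3 & 4 & 2 & 4 & 5 & 6\\
Output rank & 1 & 3 & 4 & 6 & 2 & 5 & 7 & 8\\
\hline
\end{tabular}
\caption{Algorithm~\ref{alg:sort} on eight items, with ties broken in favor of $Y$.}
\label{tab:example}
\end{table}

\section{Conclusion}

Both trade-off theorems of \cite{GDL21} follow from sorting the items by the time at which their group has collected enough credit for them. Underranking is bounded because each item pays for itself, and fairness holds because the credit is shared in fair proportions. Our guarantees concern the worst case only. The algorithm may reorder a ranking that is already fair, and we have not evaluated its utility on data. As in \cite{GDL21}, the true ranking is taken as given.

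\end{document}
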